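# The Exact Cost of Desynchronization in Coupled Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling the modalities of a diffusion model changes the order in which they are resolved. With the exact score this order affects neither the samples nor the likelihood, so any such benefit must come from the limits of the denoiser. Here we determine how large the benefit can be. To any two coupling schedules $A$ and $B$, for any number of modalities, we attach a log-determinant functional $\mathcal D(A,B)$ of their synchronization gap. Every model on $A$ can be converted by linear operations into a model on $B$ that loses at most $\mathcal D(A,B)$ nats of ELBO per site. This constant is optimal. Optimality is unconditional for denoisers with limited receptive fields, and holds for all polynomial-size denoisers if one-way functions exist. It follows that every schedule is, to any prescribed tolerance, the only efficient one for some data, and that noncommuting couplings can be indispensable. We evaluate $\mathcal D$ for symmetric Ornstein–Uhlenbeck coupling and show that zero coupling is the unique minimax choice. Finally, we exhibit data on which the exact ELBO minimizer of a fixed architecture samples correctly under one schedule and fails in almost every block under another.

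## 1. Introduction

Diffusion models generate data by undoing a noising process [1]. In high dimension the reverse dynamics passes through speciation, where a class is chosen, and collapse, where a training point captures the trajectory [2]. Albrychiewicz, Franco Valiente and Chen [3] extended this picture to modalities driven by coupled Ornstein–Uhlenbeck (OU) processes. They found that coupling makes the eigenmodes cross these transitions at different times, and called the delay the *synchronization gap*. They suggested that the gap explains desynchronization artifacts and that coupling should be scheduled in time. They also expected the order of cross-modal interactions to matter as much as their strength, and the effect to grow with the number of modalities.

An exact-score analysis cannot settle these proposals, because the exact score reproduces the data under every coupling. The underlying question is how much a *limited* denoiser can gain from one schedule over another.

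For scalar schedules the continuous-time evidence lower bound (ELBO) depends only on the endpoints [4]. Sahoo et al. [5] observed that multivariate schedules break this invariance for trained networks. Matrix-valued and asynchronous schedules are now learned in practice [6, 7], and their discretization error has been analyzed [8]. On the theoretical side, denoising can be hard even when sampling is easy [9, 10]. The order of generation is also known to matter for computationally bounded autoregressive and masked models [11–13]. The results closest to ours are the barrier of Montanari and Vu [10], which concerns the isotropic path, and the gap between two factorization orders that Finzi et al. [12] derive from one-way permutations. To our knowledge, no earlier result bounds the gain from a coupling schedule or identifies its worst case.

In §2 we solve this problem for every pair of linear coupling schedules. Theorem 1 converts any model from one schedule to another at cost $\mathcal D$. Theorem 2 shows that no smaller cost is possible, even for data that the first schedule models almost exactly. We treat two limits on the denoiser: circuit size, and the receptive field, which underlies recent accounts of generalization [14]. For receptive fields the separation needs no hardness assumption. One schedule succeeds with fields of $O(\log^2 d)$ sites, while the other fails with fields of $d^{1-\epsilon}$ sites.

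In §3 we evaluate $\mathcal D$ for the symmetric relaxation matrix of [3]. It is at least of first order in the coupling strength, whereas the collapse time moves only at second order. In §4 we turn to anisotropic and general couplings. We show that a single distribution can force an entire schedule, and we find the exact minimax cost for $k$ modalities. In §5 we show that a wrong schedule can spoil the samples as well as the likelihood.

Our tools come from information theory. The monotonicity behind Theorem 1 is a version, for arbitrary estimators, of the single-crossing property of the MMSE [15]. The hard distributions combine superposition coding, wiretap coding and layered secrecy [16] with soft covering [17], Siegel's local hashing [18] and pseudorandom generators [19]. The longer proofs are in the appendices.

## 2. Theoretical Framework of Coupling Schedules

We consider $k\ge2$ modalities of dimension $d$, with $k$ fixed and $d$ large. The data is a random matrix $Z\in\mathbb R^{k\times d}$. Its rows are the modalities, and we call its columns *sites*. We normalize it so that
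$$0\prec \tfrac1d\,\mathbb E ZZ^\top\preceq I,$$
where $\preceq$ is the Loewner order. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm and $\mathsf I$ for mutual information in nats.

### 2.1. Schedules and models

As in [3], the forward process acts in the same way at every site, but we allow its $k\times k$ coefficients to depend on time:
$$dZ(t)=M(t)Z(t)\,dt+\Sigma_W(t)\,dW(t).$$
Let $\Phi$ be the propagator of $M$, and define the signal-to-noise matrix by
$$\Gamma(t)^{-1}=\int_0^t\Phi^{-1}\Sigma_W\Sigma_W^\top\Phi^{-\top}ds. \tag{2.1}$$
Then $\Gamma\Phi^{-1}Z(t)$ has the form $Y_\Gamma=\Gamma Z+\Gamma^{1/2}G$, with $G$ standard Gaussian. In reverse time $\Gamma$ increases, and $Y$ has independent increments given $Z$. The coupling therefore enters only through the curve traced by $\Gamma$.

Fix a final level $\Gamma_*\succ0$ and put $T=\operatorname{tr}\Gamma_*$. A **schedule** is a nondecreasing path $A$ of symmetric matrices from $0$ to $\Gamma_*$, parametrized by $\operatorname{tr}A(u)=u\in[0,T]$. In particular, $\|A(u)-A(u')\|_1=|u-u'|$.

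A **model** $f$ on $A$ consists of distinct points $0=\Gamma_0\preceq\dots\preceq\Gamma_N=\Gamma_*$ of $A$ and square-integrable denoisers $f_0,\dots,f_{N-1}$. Put $\Delta_l=\Gamma_{l+1}-\Gamma_l$, and call $\max_l\operatorname{tr}\Delta_l$ the *mesh*. The true chain is
$$Y_0=0,\qquad Y_{l+1}=Y_l+\Delta_lZ+\Delta_l^{1/2}G_l,$$
and the sampler replaces $Z$ by $f_l(Y_l)$. The diffusion term of the negative ELBO and its excess are
$$L(f)=\frac12\sum_l\mathbb E\big\|\Delta_l^{1/2}\big(Z-f_l(Y_l)\big)\big\|^2,\qquad \mathcal K(f)=L(f)-\mathsf I(Z;Y_{\Gamma_*}). \tag{2.2}$$
By the chain rule, $\mathcal K(f)$ is the Kullback–Leibler divergence from the true chain to the sampler's chain. It therefore bounds the divergence between their outputs. Denoisers may be randomized, since fixing the best random choices does not increase $L$.

Let $\operatorname{mmse}(\Gamma)$ be the $k\times k$ error matrix of $\mathbb E[Z\mid Y_\Gamma]$. It is nonincreasing in $\Gamma$, and the I-MMSE relation [20] states that
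$$d\,\mathsf I(Z;Y_\Gamma)=\tfrac12\operatorname{tr}\big(\operatorname{mmse}(\Gamma)\,d\Gamma\big).$$
Hence, for exact posterior means on any stretch of a schedule with mesh $h$,
$$\text{loss}-\text{increase of }\mathsf I\ \le\ \frac12\sum_l\operatorname{tr}\Delta_l\big(\operatorname{mmse}(\Gamma_l)-\operatorname{mmse}(\Gamma_{l+1})\big)\ \le\ \frac h2\,\mathbb E\|Z\|^2. \tag{2.3}$$
The same holds conditionally on side information. With unlimited denoisers, $\mathcal K$ can thus be made arbitrarily small on every schedule.

We consider two limits on the denoisers.

* **Receptive field.** A *mask* assigns to each site $i$ a set $\mathcal N(i)\ni i$ of sites. A denoiser obeys the mask if its output at $i$ depends only on its input in $\mathcal N(i)$. The *range* of the mask is $\max_i|\mathcal N(i)|$.
* **Size.** A model has size $s$ if its denoisers are Boolean circuits with $s$ gates in total and outputs bounded by $s$. They read binary digits of the normalized observation $\Gamma^{1/2}Z+G$.

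We describe circuits using real arithmetic and Gaussian sampling. These operations can be carried out to polynomially many digits. Every input contains independent standard Gaussian noise, so the rounding changes the digits read only with exponentially small probability. We do not mention it again.

### 2.2. The cost functional and the main results

For Gaussian data with covariance $S$ at each site, the mutual information and error per site are
$$\psi_S(\Gamma)=\tfrac12\log\det(I+S\Gamma),\qquad E_S(\Gamma)=(I+S\Gamma)^{-1}S.$$
For invertible $S$ we have $E_S(\Gamma)=(S^{-1}+\Gamma)^{-1}$. The matrix $E_S(\Gamma)$ increases with $S$ and decreases with $\Gamma$, and $d\psi_S=\frac12\operatorname{tr}(E_S\,d\Gamma)$. For $n$ training points of unit variance, the collapse condition of [3] reads $\psi_I(\Gamma)=d^{-1}\log n$.

For a symmetric $\Gamma\preceq\Gamma_*$, let $B[\Gamma]$ be the first point of the schedule $B$ that satisfies $B\succeq\Gamma$. The difference $B[A(u)]-A(u)$ is a matrix form of the synchronization gap. It is the extra signal that $B$ must reveal before it has resolved everything that $A(u)$ resolves.

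A *chain* on $A$ consists of points $0\ne A_1\preceq\dots\preceq A_J$ of $A$ and matrices $I=S_0\succeq\dots\succeq S_J=0$. With $\phi_j=\psi_{S_{j-1}}-\psi_{S_j}$, define
$$\boxed{\ \mathcal D(A,B)=\sup_{\text{chains}}\ \sum_{j=1}^J\Big(\phi_j\big(B[A_j]\big)-\phi_j(A_j)\Big).\ } \tag{2.4}$$
Each $\phi_j$ is nondecreasing, so every term is nonnegative. For the same reason, allowing $S_0\preceq I$ and $S_J\succeq0$ does not change the supremum. Chains with $J=1$ show that $\mathcal D(A,B)=0$ only if $A=B$.

We will use one summation by parts repeatedly. Let $C_1\preceq\dots\preceq C_J$ lie on a schedule $C$, and let $S=S_j$ between $C_j$ and $C_{j+1}$, with $C_0=0$ and $C_{J+1}=\Gamma_*$. Then
$$\frac12\int_C\operatorname{tr}\big(E_S(\Gamma)\,d\Gamma\big)=\sum_{j=1}^J\phi_j(C_j)+\psi_{S_J}(\Gamma_*). \tag{2.5}$$

**Theorem 1 (conversion).** *For all data, all schedules $A,B$, every model $f$ on $A$ and every $\eta>0$, there is a model $f'$ on $B$ with*
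$$\mathcal K(f')\le\mathcal K(f)+d\,\big(\mathcal D(A,B)+\eta T\big).$$
*It has at most $N+\lceil T/\eta\rceil$ steps. Each of its denoisers calls each $f_l$ at most once, and otherwise only adds Gaussian noise and forms linear combinations with $k\times k$ coefficients.*

Thus $f'$ obeys any mask that all the $f_l$ obey. If $1/\eta$ and the entries of $Z$ are polynomially bounded, polynomial size is also preserved.

**Theorem 2 (optimality).** *Fix a schedule $A$, a chain on it, and $0<\delta<\frac12\lambda_{\max}(A_1)$. In each of the two settings below, for all large $d$, there is a distribution with bounded entries, samplable in polynomial size, such that:*

*(i) some model on $A$ of polynomial size has $\mathcal K\le1/d$;*

*(ii) every restricted model on every schedule $B$ satisfies, with $o(1)$ uniform in $B$ and in the model,*
$$\frac{\mathcal K}{d}\ge\sum_{j=1}^J\Big(\phi_j\big(B[A_j-2\delta I]\big)-\phi_j(A_j)\Big)-(J+T)\delta-o(1). \tag{2.6}$$

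*The settings are as follows.*

*(a) Fix $\epsilon\in(0,1)$. "Restricted" means that each denoiser obeys some mask of range at most $d^{1-\epsilon}$, with no limit on computation. The model in (i) obeys a single mask of range $O(\log^2d)$.*

*(b) Assume that one-way functions secure against polynomial-size circuits exist. "Restricted" means of size at most $d^c$. The same distribution works for every fixed $c$.*

As $\delta\downarrow0$, the points $B[A_j-2\delta I]$ increase to $B[A_j]$. The right side of (2.6) therefore comes arbitrarily close to $\mathcal D(A,B)$. **In both settings, the largest possible advantage of $A$ over $B$ is exactly $\mathcal D(A,B)$ nats per site.**

The data in Theorem 2 is a sum of $J$ layers. Layer $j$ has covariance $S_{j-1}-S_j$ and is drawn from a codebook selected by a label. The label becomes readable when $\Gamma$ dominates $A_j$, and the codebook collapses just after $A_j$. On $A$, each label thus speciates just in time. On $B$, the layer can collapse while its label is still hidden. A restricted denoiser must then treat it as noise, and the $j$th term of (2.4) is the price. Appendix B gives the proof.

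### 2.3. Proof of Theorem 1

For a random $k\times d$ matrix $U$, call $\frac1d\mathbb E(Z-U)(Z-U)^\top$ its error. Put $F_l=f_l(Y_l)+\sqrt\eta\,\Xi_l$, where the $\Xi_l$ are fresh standard Gaussian matrices. For $l<N$, let $\widehat Z_l$ be the least-squares approximation of $Z$ of the form
$$\sum_{i\le l}(C_iY_i+C_i'F_i),\qquad C_i,C_i'\in\mathbb R^{k\times k},$$
and let $H_l$ be its error. This is an orthogonal projection of each row, so $H_l$ is Loewner-minimal among such combinations. In particular,
$$H_l\preceq \text{error of }f_l(Y_l)+\eta I,\qquad H_l\preceq I. \tag{2.7}$$
Also $H_l\succ0$. Indeed, an exact representation of $v^\top Z$ must give zero weight to each $\Xi_i$, hence to each $F_i$. It must then give zero weight to each noise increment, hence to each $Y_i$. This forces $v=0$.

Now let $D\succeq0$, and let $Y'=DZ+D^{1/2}G'$ with fresh noise. Put $H=(H_l^{-1}+D)^{-1}$ and consider the update
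$$\widetilde Z=\widehat Z_l+H\,(Y'-D\widehat Z_l). \tag{2.8}$$
We have $Z-\widetilde Z=HH_l^{-1}(Z-\widehat Z_l)-HD^{1/2}G'$. Its error is therefore $HH_l^{-1}H+HDH=H$.

Taking $D=\Delta_l$ gives $H_{l+1}^{-1}\succeq H_l^{-1}+\Delta_l$. Consequently
$$S_l:=(H_l^{-1}-\Gamma_l)^{-1}\quad\text{satisfies}\quad I\succeq S_0\succeq\dots\succeq S_{N-1}\succ0,\qquad H_l=E_{S_l}(\Gamma_l).$$
Since $E_{S_l}$ decreases along each step, (2.7) and (2.5) give
$$\frac{L(f)}d\ge\sum_{l=1}^{N-1}\phi_l(\Gamma_l)+\psi_{S_{N-1}}(\Gamma_*)-\frac{\eta T}2. \tag{2.9}$$

Choose a grid on $B$ of mesh at most $\eta$ that contains every $B[\Gamma_l]$. At a grid point $\Gamma$, let $l<N$ be the largest index with $\Gamma_l\preceq\Gamma$. The observation $Y_\Gamma$ is distributed as the sum of the first $l$ increments of the true chain on $A$ and one further increment $Y'$ with $D=\Gamma-\Gamma_l$. This sum is sufficient for $Z$. Given the sum, the increments are Gaussian, independent across sites, with a law that does not involve $Z$. We can therefore sample them from $Y_\Gamma$ and apply (2.8). The error is
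$$(H_l^{-1}+\Gamma-\Gamma_l)^{-1}=E_{S_l}(\Gamma).$$
These are the denoisers of $f'$. Their coefficients can be chosen polynomially bounded, because the noises $\sqrt\eta\,\Xi_i$ regularize the regression.

Using $x-\log(1+x)\le x^2/2$ and $E_{S_l}\preceq I$, a step $\Delta$ contributes at most
$$\psi_{S_l}(\Gamma+\Delta)-\psi_{S_l}(\Gamma)+\tfrac14(\operatorname{tr}\Delta)^2$$
to $L(f')/d$. By (2.5),
$$\frac{L(f')}d\le\sum_{l=1}^{N-1}\phi_l\big(B[\Gamma_l]\big)+\psi_{S_{N-1}}(\Gamma_*)+\frac{\eta T}4 .$$
Subtracting (2.9) proves the theorem. ∎

## 3. The Symmetric Relaxation Matrix

We now evaluate the advantage of a coupled schedule over the uncoupled one. Let $\Gamma_*=\Lambda I$, and let $B(u)=(u/k)I$ be the uncoupled schedule. Then $B[A(u)]=a(u)I$, where $a(u)=\lambda_{\max}(A(u))$. By (2.5) and continuity in the $S_j$,
$$\mathcal D(A,B)=\sup_P\ \frac12\int_0^T\Big(\dot a\,\operatorname{tr}(P+aI)^{-1}-\operatorname{tr}\big[(P+A)^{-1}\dot A\big]\Big)du, \tag{3.1}$$
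where $P=S^{-1}\succeq I$ ranges over nondecreasing step functions.

Take $k=2$, $M=\begin{pmatrix}-\beta&g\\ g&-\beta\end{pmatrix}$ with $0<g<\beta$, and $\Sigma_W=\sigma_WI$. In the basis of common and difference modes, (2.1) gives $\Gamma(t)=\operatorname{diag}(\chi_+,\chi_-)$, where
$$\chi_\pm(t)=\frac{e^{-r_\pm t}}{\sigma_W^2s_\pm},\qquad |\chi_\pm'|=\frac1{\sigma_W^2s_\pm^2},\qquad r_\pm=\beta\mp g,\qquad s_\pm=\frac{\sinh r_\pm t}{r_\pm}.$$
These are the functions $\chi_\pm$ of [3] at unit variance. They satisfy $\chi_+>\chi_-$, and their difference tends to $2g/\sigma_W^2$ as $t\to0$. To obtain a common endpoint, let $A^\tau$ follow this curve from $t=\infty$ to $t=\tau$ and then move straight to $\chi_+(\tau)I$.

**Proposition 3.** *The function*
$$x_*(t)=\frac{e^{-r_+t}-e^{-r_-t}}{\sigma_W^2(s_--s_+)}$$
*decreases strictly from $\infty$ to $0$. If $x_*(t_*)=1$, then*
$$\lim_{\tau\to0}\mathcal D(A^\tau,B)=\frac12\log\frac{1+\chi_+(t_*)}{1+\chi_-(t_*)}+\frac12\int_0^{t_*}\frac{\big(|\chi_+'|^{1/2}-|\chi_-'|^{1/2}\big)^2}{\chi_+-\chi_-}\,dt. \tag{3.2}$$

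*Proof.* After division by $t$, the numerator of $x_*$ is $\int_{r_+}^{r_-}e^{-rt}dr$, which decreases. The denominator becomes a power series in $t$ with positive coefficients and no constant term. This proves the first claim.

The final straight segment contributes to (3.1) an amount between $-\frac12\log\frac{1+\chi_+(\tau)}{1+\chi_-(\tau)}$ and $0$, which vanishes in the limit.

On the rest of the path, let $N=(P+\chi_+I)^{-1}$ and write $N_{--}=1/(x+\chi_+)$, so that $x\ge1$. Since $(P+A)^{-1}\succeq N$, the $++$ entries contribute at most zero. The Sherman–Morrison formula gives $[(P+A)^{-1}]_{--}=1/(x+\chi_-)$. The integrand, per unit of $t$, is thus at most
$$F_t(x)=\frac{|\chi_+'|}{x+\chi_+}-\frac{|\chi_-'|}{x+\chi_-},$$
with equality when $P=\operatorname{diag}(1,x)$.

We have $F_t'(x)>0$ exactly when $s_+(x+\chi_+)>s_-(x+\chi_-)$, that is, when $x<x_*(t)$. The maximizer over $x\ge1$ is therefore $\max(1,x_*(t))$. It is nondecreasing in reverse time, so admissible step functions approximate it. Integrating $F_t(1)$ over $t>t_*$ and $F_t(x_*)$ over $t<t_*$ gives (3.2). ∎

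The choice $P=I$ up to any fixed time $t$, followed by $S=0$, already gives
$$\mathcal D\ge\frac12\log\frac{1+\chi_+(t)}{1+\chi_-(t)},$$
which is of first order in $g$. By contrast, the collapse equation $(1+\chi_+)(1+\chi_-)=n^{2/d}$ is smooth and even in $g$. The near constancy of the collapse time observed in [3] is therefore compatible with an extensive, first-order change in the attainable likelihood.

## 4. The Anisotropic Relaxation Matrix and General Couplings

Theorem 2 controls all competing schedules at once. This lets one distribution select an entire path.

**Corollary 4 (rigidity).** *For every schedule $A$ and every $\kappa>0$, in either setting of Theorem 2, there are $c>0$ and data with the following properties for large $d$. The model in Theorem 2(i) has $\mathcal K\le1/d$ on $A$. Every restricted model on every $B$ with $\max_u\|B(u)-A(u)\|_1\ge\kappa$ has $\mathcal K\ge cd$.*

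*Proof.* Take $J\ge4T/\kappa$, $u_j=jT/J$, $A_j=A(u_j)$ and $S_j=(1-j/J)I$. For some $c_1>0$ we have $2c_1I\preceq E_{S_{j-1}}-E_{S_j}\preceq I$ on the compact set $0\preceq\Gamma\preceq\Gamma_*+I$.

For $\delta\le\frac12$, put $B_j=B[A_j-2\delta I]$ and $w_j=\operatorname{tr}(B_j+2\delta I-A_j)\ge0$. Passing through the point $B_j+2\delta I\succeq A_j$ shows that the $j$th term of (2.6) is at least $c_1w_j-k\delta$.

Both $\|B_j-A_j\|_1$ and $\|B_j-B(u_j)\|_1=|\operatorname{tr}B_j-u_j|$ are at most $w_j+2k\delta$. Since schedules are 1-Lipschitz,
$$\kappa\le2\max_jw_j+4k\delta+2T/J.$$
Thus $\max_jw_j\ge\kappa/4-2k\delta$. For small $\delta$, the right side of (2.6) is bounded below by a positive constant. ∎

Consider now the one-way coupling $M=\begin{pmatrix}-\beta&0\\ g&-\beta\end{pmatrix}$ of [3], with $\beta>0$ and $g\ne0$. Equation (2.1) gives
$$R(t):=\Gamma(t)^{-1}=\sigma_W^2\int_0^te^{2\beta s}\begin{pmatrix}1&-gs\\-gs&1+g^2s^2\end{pmatrix}ds.$$
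Two such matrices commute only if they have the same value of
$$\frac{R_{22}-R_{11}}{R_{12}}=-g\,\frac{\int_0^ts^2e^{2\beta s}ds}{\int_0^tse^{2\beta s}ds},$$
and this ratio is strictly monotone in $t$.

Follow the curve to a small positive time, and join it linearly to a larger multiple of $I$. The resulting schedule contains two noncommuting points. It is therefore at positive distance from the set of all schedules whose points commute.

By Corollary 4, there is data that the one-way coupling models efficiently, while every commuting schedule loses order $d$ nats. The commuting schedules include the symmetric couplings of §3 and all asynchronous schedules in any fixed orthonormal basis, whatever their strength. In this precise sense, the order of cross-modal interactions cannot be traded for their strength.

Since no schedule suits all data, it is natural to ask which is safest, and how the risk scales with $k$.

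**Proposition 5 (minimax schedule).** *Let $\Gamma_*=\Lambda I$. Every schedule $B$ satisfies*
$$\sup_A\mathcal D(A,B)\ge\frac{k-1}2\log(1+\Lambda),$$
*with equality if and only if $B$ is uncoupled.*

*Proof.* Let $B$ be uncoupled, and put $N=(P+aI)^{-1}$ in (3.1). Then $N\preceq(P+A)^{-1}$, $N\preceq I/(1+a)$ and $0\le\dot a\le\operatorname{tr}\dot A$. The integrand is therefore at most
$$\dot a\,\big(\operatorname{tr}N-\lambda_{\min}(N)\big)\le\frac{(k-1)\dot a}{1+a}.$$
This gives the upper bound.

For general $B$, the spaces $\ker(\Lambda I-B(u))$ with $u<T$ are nested and proper. Their union is thus a proper subspace $W$. For a unit vector $v\notin W$ we have $B[\Lambda vv^\top]=\Lambda I$. Let $A$ go straight to $\Lambda vv^\top$ and then straight to $\Lambda I$. The chain with the single point $\Lambda vv^\top$ gives the lower bound.

Suppose finally that some point $B_0$ of $B$ is not a multiple of $I$. Choose $v\notin W$ that is not an eigenvector of $B_0$. Let $a_0<\Lambda$ be maximal with $a_0vv^\top\preceq B_0$, and use the chain
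$$A_1=(a_0+\eta)vv^\top,\quad S_1=I-vv^\top,\qquad A_2=\Lambda vv^\top,\quad S_2=0.$$
Its second term is $\frac{k-1}2\log(1+\Lambda)$. For the first term, note that $B[A_1]\succeq B_0$ and $\phi_1(\Gamma)=-\frac12\log v^\top(I+\Gamma)^{-1}v$. Moreover,
$$v^\top(I+B_0)^{-1}v\le v^\top(I+a_0vv^\top)^{-1}v=\frac1{1+a_0}.$$
Equality would force $(I+B_0)^{-1}v=v/(1+a_0)$, which is excluded. The first term is therefore positive for small $\eta$. ∎

For comparison, linear denoisers that ignore all structure have loss $\frac k2\log(1+\Lambda)$ per site in the fine-mesh limit. With $k$ modalities, even the safest schedule can forfeit a fraction $1-1/k$ of this amount.

## 5. Desynchronization of the ELBO Minimizer

A large value of $\mathcal K$ need not imply bad samples, because a drift that disregards the loss can be programmed to output correct ones [10, Proposition 2.1]. We therefore study the model that ideal training produces. Under a given mask this model is canonical: at each site it is the posterior mean given the receptive field.

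**Theorem 6.** *Let $A\ne B$ and $\eta\in(0,1)$. There are efficiently samplable data with bounded entries, consisting of a label and many blocks, a mask of range $O(\log^2d)$, and a constant $C_0$ such that the minimizer of $L$ under this mask behaves as follows.*

*(i) On a suitable polynomial-size grid on $A$, it has $\mathcal K\le1/d$.*

*(ii) On every grid on $B$ of mesh at most $d^{-C_0}$, its output is at total variation distance $1-o(1)$ from $Y_{\Gamma_*}$.*

*More precisely, there is an efficient test of whether a block agrees with the label. In probability, the fraction of blocks that pass tends to $1-\eta$ in $Y_{\Gamma_*}$, and to $0$ in the output on $B$.*

The data consists of one layer of the construction of Theorem 2, in which each block is replaced by noise with probability $\eta$. On $B$, the blocks commit before the label is readable. Once it becomes readable, the denoiser finds that they match none of its codewords and treats them as noise. A rare defect of the data thus takes over almost the whole sample.

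Forcing the denoiser to be correct on structureless inputs is in the spirit of the Lipschitz lower bound of [10]. Here no hardness conjecture or Lipschitz assumption is needed. The proof is in Appendix C.

## 6. Discussion and Future Directions

The synchronization gap has an exact operational meaning. Through $\mathcal D$, it measures the most that a limited denoiser can gain or lose from a change of coupling. Within this framework, the proposals of [3] on scheduling, order, artifacts and the number of modalities all have rigorous counterparts.

The results have limits. Theorem 1 holds for all data, but the distributions attaining its bound are designed for the purpose, and the polynomial sizes in Theorem 2 depend on the accuracy $\delta$. We do not analyze optimization or finite training sets. Some complexity assumption is unavoidable in Theorem 2(b): posterior means of samplable data are ratios of counting sums, so an unconditional version would rule out polynomial-size circuits for $\#\mathsf P$.

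Our schedules act identically at all sites and do not depend on the sample. Finding the exact cost for input-dependent schedules such as those of [5], or for nonlinear couplings, remains open. It would also be useful to measure how much of $\mathcal D$ natural data attains. The matrices $S_l$ of §2.3 can be estimated from a trained network by linear regression, which gives a starting point for such a measurement.

## Appendix A. Codes, Gaussian Approximation and Generators

The following standard lemma applies to memoryless channels with a finite input alphabet and Gaussian or finite Gaussian-mixture noise. Fix an input law $\nu$ with mutual information $\mathsf I_\nu$. Let $\iota(x,y)$ be the logarithm of the ratio between the output density given the word $x$ and the output density under i.i.d. input.

**Lemma A.1.** *Let $n=e^{bR+O(1)}$ codewords of length $b$ be pairwise independent, each i.i.d. from $\nu$. Transmit one of them, chosen uniformly. For some $c>0$ and all large $b$:*

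*(i) If $R>\mathsf I_\nu$, the expected divergence of the output law given the codebook from the i.i.d. output law is at most $e^{-cb}$.*

*(ii) If $R<R'<\mathsf I_\nu$, call a word matched when $\iota>bR'$. The transmitted word is unmatched with probability at most $e^{-cb}$. Any fixed word is matched by an i.i.d. output with probability at most $e^{-bR'}$. In particular, the decoding error is exponentially small.*

*Proof.* The expected divergence in (i) equals $\mathbb E\log\frac1n\sum_xe^{\iota(x,Y)}$, where $x$ runs over the codewords. Given the transmitted word and $Y$, every other term has mean one. By Jensen's inequality, for $0<\theta\le1$, the divergence is at most
$$\mathbb E\log(1+e^\iota/n)\le\theta^{-1}n^{-\theta}\,\mathbb Ee^{\theta\iota}.$$
Since $\log\mathbb Ee^{\theta\iota}=b(\theta\mathsf I_\nu+O(\theta^2))$, a small $\theta$ proves (i). This is the argument of [17]. Part (ii) follows from the Chernoff bound, Markov's inequality and a union bound. ∎

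Fix a chain and put $V_j=S_{j-1}-S_j$. Let $\nu_p$ be the law of a sum of $p$ independent signs divided by $\sqrt p$. Let $X_1,\dots,X_J\in\mathbb R^k$ have i.i.d. $\nu_p$ entries, and put
$$U_j=\sum_{i>j}V_i^{1/2}X_i.$$
This vector has covariance $S_j$.

**Lemma A.2.** *For large enough $p$, all $j$ and all $0\preceq\Gamma\preceq\Gamma_*$, the MMSE matrix of $U_j$ at level $\Gamma$ is at least $E_{S_j}(\Gamma)-\delta I$. Its mutual information lies in $[\psi_{S_j}(\Gamma)-\delta/2,\ \psi_{S_j}(\Gamma)]$.*

*Proof.* Suppose $p\to\infty$, $\Gamma_p\to\Gamma$, and unit vectors $v_p\to v$. With $\varphi$ the standard Gaussian density, the error in direction $v_p$ is
$$\int\min_a\mathbb E\big[(v_p^\top U_j-a)^2\,\varphi(y-\Gamma_p^{1/2}U_j)\big]\,dy.$$
By the central limit theorem and uniform integrability, the integrand converges pointwise to its Gaussian counterpart. Fatou's lemma bounds the lower limit of the error by $v^\top E_{S_j}(\Gamma)v$ from below. Compactness makes this bound uniform, to any tolerance. The I-MMSE relation then gives the lower bound on information. The upper bound is the Gaussian maximum-entropy inequality. ∎

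**Lemma A.3.** *Let $w=O(\log d)$. There are polynomial-size maps from a uniform key of $\lambda$ bits to $d$ seeds in $\{0,1\}^{2w}$, each seed uniform, with either of the following properties.*

*(a) $\lambda=O(d^{1-\epsilon/2}\log d)$, each seed depends on $O(\log d)$ key bits, and any $d^{1-\epsilon}$ seeds are independent.*

*(b) If one-way functions exist, $\lambda=O(\sqrt d)$ and no polynomial-size circuit distinguishes the seeds from independent ones with non-negligible advantage.*

*Proof.* For (a) we follow [18]. The key consists of $t=\lceil6/\epsilon\rceil$ tables, each with $q=\lceil d^{1-\epsilon/2}\rceil$ words. Each seed is the XOR of one word from each table, at positions chosen at random and then fixed.

A family of seeds is independent if no nonempty subfamily cancels identically. For a given subfamily of size $h$, cancellation in one table requires a pairing of equal positions, so it has probability at most $(h/q)^{h/2}$. The probability that some subfamily of size $h\le d^{1-\epsilon}$ cancels in all tables is at most
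$$\sum_{h\ge1}\big(d\cdot d^{-\epsilon t/4}\big)^h<1.$$

For (b), one-way functions give pseudorandom generators of any polynomial stretch [19]. Apply one to $\lceil\sqrt d\rceil$ key bits, and XOR every seed with one further uniform word of the key. ∎

## Appendix B. Construction of the Extremal Distributions

We prove Theorem 2. Fix $p$ as in Lemma A.2, and let $b=\lceil C\log d\rceil$ for a large constant $C$. Put $R_j=\phi_j(A_j)+\delta$, and let $n_j$ be the least power of two that is at least $e^{bR_j}$. Choose $w=O(b)$ with $w\ge kpb$ and $2^w\ge n_j$ for all $j$. Use the generator of Lemma A.3 that corresponds to the setting.

### B.1. Labels

Choose a finite set $\mathcal V$ of unit vectors with the following property. For each unit vector $v'$, some $v\in\mathcal V$ satisfies $|v^\top Hv-v'^\top Hv'|\le\delta$ for all symmetric $H$ of operator norm at most $T$. Put
$$\mathcal V_j=\{v\in\mathcal V:\ v^\top A_jv>\delta\}.$$
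This set is nonempty by the assumption on $\delta$. For $0\preceq\Gamma\preceq\Gamma_*$, applying the net property to $H=A_j-\Gamma$ gives
$$\Gamma\not\succeq A_j-2\delta I\quad\Longrightarrow\quad v^\top\Gamma v<v^\top A_jv-\delta\ \text{ for some }v\in\mathcal V_j. \tag{B.1}$$

Draw independent uniform *shares* $K_{jv}\in\{0,1\}^\lambda$ for $v\in\mathcal V_j$. The label of layer $j$ is
$$K_j=\bigoplus_{v\in\mathcal V_j}K_{jv}.$$
Each bit of $K_{jv}$ is stored in its own *carrier*, a block of $b'$ sites equal to $vc^\top$. Here $c\in\{\pm1\}^{b'}$ is drawn uniformly from one of two fixed codebooks, according to the bit.

Observed at level $\Gamma$, a carrier is equivalent to a scalar channel with signal-to-noise ratio $v^\top\Gamma v$. The information carried by a sign is strictly increasing in this ratio. Choose the rate of the codebooks strictly between its values at $v^\top A_jv-\delta$ and $v^\top A_jv$.

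By Lemma A.1 and the Markov and Pinsker inequalities, for $b'$ a large constant multiple of $b$, there are codebooks with two properties.

* **(C1)** If $\Gamma\succeq A_j$, the bit can be decoded with error probability at most $e^{-b}$.
* **(C2)** If $v^\top\Gamma v\le v^\top A_jv-\delta$, then for either value of the bit, the observed carrier is within total variation $e^{-b}$ of one produced by i.i.d. signs.

The two thresholds extend to these ranges by adding noise. The codebooks have polynomial size, and all carriers together occupy $O(\lambda b)=o(d)$ sites.

### B.2. Content

Divide the remaining sites into $m$ *content blocks* of $b$ sites, and set the fewer than $b$ leftover sites to zero. For each layer $j$, the generator applied to $K_j$ gives each block a seed
$$\zeta_j=(\alpha,\alpha')\in\mathbb F_{2^w}^2.$$
This seed defines $n_j$ codewords. Codeword $x$ is obtained by reading $kpb$ bits of $\alpha x+\alpha'$ as a $k\times b$ matrix with entries in the support of $\nu_p$, using $p$ bits per entry. For a uniform seed, these codewords are pairwise independent and have i.i.d. $\nu_p$ entries.

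In each block and layer, choose a codeword $X_j$ uniformly and independently. The content of the block is $\sum_jV_j^{1/2}X_j$.

Content sites have second moment $I$ and carrier sites have second moment $vv^\top$, so the normalization holds. The distribution has bounded entries and is samplable in polynomial size.

### B.3. The model on $A$

Use a grid of mesh at most $d^{-3}$ that contains the $A_j$. Denoise each carrier by its posterior mean given that carrier alone. The carriers are independent, so by (2.3) their total loss is at most
$$\mathsf I(Z^{\rm car};Y^{\rm car}_{\Gamma_*})+O(d^{-2}).$$

Now consider one content block, and write $z$ and $y_\Gamma$ for its value and its observation. Put $A_0=0$ and $A_{J+1}=\Gamma_*$. Between $A_j$ and $A_{j+1}$, suppose first that the true seeds $\zeta_1,\dots,\zeta_j$ are supplied, and use the denoiser
$$\mathbb E[z\mid y_\Gamma,\zeta_1,\dots,\zeta_j].$$
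Under this conditioning the later layers are i.i.d. The posterior mean can therefore be computed in polynomial size. One enumerates the $d^{O(1)}$ choices of the first $j$ codewords, and then sums over a constant alphabet at each site.

Let $\mathsf I_j(\Gamma)=\mathsf I(z;y_\Gamma\mid\zeta_{\le j})$. By (2.3), the loss of the block is, up to $O(bd^{-3})$, at most
$$\sum_{j=0}^J\big(\mathsf I_j(A_{j+1})-\mathsf I_j(A_j)\big)=\mathsf I_J(\Gamma_*)+\sum_{j=1}^J\mathsf I(\zeta_j;y_{A_j}\mid\zeta_{<j}). \tag{B.2}$$

The seed $\zeta_j$ is independent of the earlier seeds and codewords. Conditioning also on those codewords can therefore only increase the $j$th term of the last sum. After subtracting them, we have a memoryless channel with input $X_j$, in which the later layers are part of the noise. Its information per site is the difference of the informations of $U_{j-1}$ and $U_j$. By Lemma A.2 this is at most $\phi_j(A_j)+\delta/2<R_j$. Lemma A.1(i) now bounds the term by $e^{-cb}$.

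Let $\Theta$ denote all the randomness in the carriers. The content blocks are independent given $\Theta$, so
$$\mathsf I(Z;Y_{\Gamma_*})=\mathsf I(\Theta;Y_{\Gamma_*})+\mathsf I(Z;Y_{\Gamma_*}\mid\Theta)\ge\mathsf I(Z^{\rm car};Y^{\rm car}_{\Gamma_*})+\sum_{\text{blocks}}\mathsf I_J(\Gamma_*).$$
With supplied seeds, the excess loss is thus $O(d^{-2}+de^{-cb})$.

The actual model decodes the required seeds from the carriers. By (C1), at each step it errs with probability at most $de^{-b}$. The data and the denoisers have bounded entries, so this adds $O(d^2e^{-b})$ to the loss. For large $C$ we obtain $\mathcal K\le1/d$.

In setting (a), a content site reads only its own block and $O(\log d)$ carriers. This gives a mask of range $O(\log^2d)$ and proves part (i).

### B.4. The lower bound on every schedule

Consider a step $(\Gamma,\Delta)$ of a restricted model, and a content site $i$. Let $j_0=j_0(\Gamma)$ be the number of indices $j$ with $\Gamma\succeq A_j-2\delta I$. These indices form an initial segment. Put $\bar\Delta=\Delta/\operatorname{tr}\Delta$ and
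$$e=\big\|\bar\Delta^{1/2}\big(Z_i-f(Y_\Gamma)_i\big)\big\|^2.$$
Project $\bar\Delta^{1/2}f(Y_\Gamma)_i$ onto a ball of constant radius that contains all values of $\bar\Delta^{1/2}Z_i$. This only decreases $e$, so we may assume that $e$ is bounded by a constant.

We modify the experiment twice.

*First,* for each $j>j_0$, choose a share given by (B.1), and replace its observed carriers by those of i.i.d. signs. By (C2), this changes $\mathbb Ee$ by $O(\lambda e^{-b})=o(1)$. The replaced share now enters only through $K_j$. The labels $K_j$ with $j>j_0$ are therefore uniform and independent of one another, of all observed carriers, and of the first $j_0$ layers.

*Second,* replace the seeds of the layers $j>j_0$ by independent uniform seeds.

* In setting (a), the receptive field of $i$ meets at most $d^{1-\epsilon}$ blocks. The law of $e$ is unchanged.
* In setting (b), $\mathbb Ee$ changes negligibly. Otherwise, replacing one layer at a time, we could break the generator. The distinguisher samples the rest of the experiment, evaluates $f$, and accepts with probability proportional to $e$. It has $\Gamma$, $\Delta$ and $i$ hard-wired, so the bound is uniform over these choices.

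In the modified experiment, the later layers at site $i$ form a copy of $U_{j_0}$ that is independent of every other ingredient. Revealing those other ingredients can only help the denoiser. By Lemma A.2,
$$\mathbb Ee\ge\operatorname{tr}\big(\bar\Delta\,E_{S_{j_0}}(\Gamma)\big)-\delta-o(1).$$

Sum this over the $d-o(d)$ content sites and over the steps. The matrix $E_{S_{j_0(\Gamma)}}(\Gamma)$ is nonincreasing along $B$, so the left Riemann sum dominates the integral. Equation (2.5) gives
$$\frac Ld\ge\sum_j\phi_j\big(B[A_j-2\delta I]\big)-\frac{\delta T}2-o(1).$$
On the other hand, mutual information is at most entropy, so
$$\mathsf I(Z;Y_{\Gamma_*})\le O(\lambda b)+m\sum_j\log n_j\le d\sum_j\big(\phi_j(A_j)+\delta\big)+o(d).$$
Subtracting proves (2.6). ∎

## Appendix C. Analysis of the Desynchronized Sampler

We prove Theorem 6. Choose a point $A_1$ of $A$ with $B_1:=B[A_1]\ne A_1$. Let $\mathsf I_\pm(\Gamma)$ be the information of $k$ independent signs. It is strictly increasing, because its MMSE matrix is positive definite. Fix
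$$\mathsf I_\pm(A_1)<R<R'<\mathsf I_\pm(B_1).$$

Use the construction of Appendix B with $J=1$, $p=1$ and rate $R$, and with $\delta$ to be chosen below. Make two changes. The label is a single seed, shared by all blocks. Each block is independently replaced by i.i.d. signs with probability $\eta$. In the mask, a carrier site sees its own carrier, and a content site sees its own block and all carriers.

**The schedule $A$.** The argument of §B.3 applies. In bounding the last term of (B.2), condition also on whether the block was replaced. The minimizer has no larger loss than the model built there. This proves (i).

**The test.** At any level $\Gamma\succeq B_1$, add noise to return to level $B_1$. Decode the seed, and accept the block if one of the seed's codewords is matched.

Let $P_1$ and $P_0$ be the laws of the true chain for one block and the carriers, conditioned on the block being a codeword or being replaced. By Lemma A.1(ii) and (C1), the test accepts under $P_1$ and rejects under $P_0$, except with probability $e^{-cb}$. Here $c\in(0,\frac12]$ can be chosen independently of $\delta$. By Markov's inequality and the law of large numbers, the accepted fraction in the data tends to $1-\eta$.

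**The schedule $B$.** Under the mask, one block and the carriers evolve as a closed system. Let $Q$ be its law under the sampler. The denoiser of the block is
$$\mu=\pi\mu_1+(1-\pi)\mu_0,$$
where $\mu_0,\mu_1$ are the posterior means under $P_0,P_1$, and $\pi$ is the posterior probability of a codeword.

Let $Q_0$ be the sampler that uses $\mu_0$ instead of $\mu$. It uses the exact denoiser for $P_0$. If the mesh is at most $e^{-3b}$, then (2.3) and Pinsker's inequality place it within total variation $e^{-b}$ of $P_0$.

Call the steps that start at or after $B[A_1-2\delta I]$, but before $B_1$, the *window*. Let $\omega$ be their total trace. Choosing $\delta$ small ensures $4k\omega\le c/2$ for large $d$. We bound $\mu-\mu_0$ on either side of the window.

*Before the window.* Replace the carriers of one hidden share, as in §B.4. Under both $P_0$ and $P_1$, the block then consists of i.i.d. signs independent of the carriers. Hence the joint laws of the block and the current observations under $P_0$ and under $(1-\eta)P_1+\eta P_0$ differ by $O(be^{-b})$ in total variation. Testing each entry against the sign of the corresponding entry of $\mu-\mu_0$ gives
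$$\mathbb E_{Q_0}\|\mu-\mu_0\|^2=O(e^{-b/2}). \tag{C.1}$$

*After the window.* Let $p_0,p_1$ be the densities of the current observation. The test separates them, so
$$\mathbb E_{P_0}\pi\le\eta^{-1}\int\min(p_0,p_1)=O(e^{-cb}). \tag{C.2}$$
The same bound holds under $Q_0$. Also $\|\mu-\mu_0\|^2\le4kb\,\pi$.

Let $Q'$ be the sampler that uses $\mu$ inside the window and $\mu_0$ outside it. A Gaussian mean shift $a$ has a likelihood ratio with second moment $e^{\|a\|^2}$. Applying this step by step gives
$$\mathbb E_{Q_0}\big(dQ'/dQ_0\big)^2\le e^{4k\omega b}\le e^{cb/2}.$$
By Cauchy–Schwarz, any $[0,1]$-valued quantity with $Q_0$-mean $O(e^{-cb})$ has $Q'$-mean $O(e^{-cb/4})$. This applies to $\pi$ after the window, by (C.2), and to the event that the final test accepts.

Before the window, $Q'$ coincides with $Q_0$, so (C.1) applies. Combining the bounds,
$$\mathrm{KL}(Q'\,\|\,Q)=\frac12\sum_{l\text{ outside the window}}\mathbb E_{Q'}\big\|\Delta_l^{1/2}(\mu-\mu_0)\big\|^2=O(be^{-cb/4})\longrightarrow0.$$
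The test therefore accepts with probability $o(1)$ under $Q$. By Markov's inequality, the accepted fraction of generated blocks tends to zero in probability. Comparing this fraction with $(1-\eta)/2$ distinguishes the output from $Y_{\Gamma_*}$ with probability $1-o(1)$. ∎

## References

1. J. Ho, A. Jain and P. Abbeel, *Denoising diffusion probabilistic models*, NeurIPS (2020).
2. G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard, *Dynamical regimes of diffusion models*, Nature Commun. 15 (2024).
3. E. Albrychiewicz, A. Franco Valiente and L.-C. Chen, *Dynamical regimes of multimodal diffusion models*, arXiv:2602.04780.
4. D. Kingma, T. Salimans, B. Poole and J. Ho, *Variational diffusion models*, NeurIPS (2021).
5. S. Sahoo, A. Gokaslan, C. De Sa and V. Kuleshov, *Diffusion models with learned adaptive noise*, arXiv:2312.13236.
6. P. Liu, Z. M. Li and X. Cheng, *Variational trajectory optimization of anisotropic diffusion schedules*, arXiv:2602.19512.
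7. B. Qian and X. Cheng, *Learning when to denoise*, arXiv:2606.19662.
8. T. Pang, Z. Shen and R. Zhang, *Forward-evolution error analysis and adaptive design for matrix-valued diffusion models*, arXiv:2608.15103.
9. D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová, *Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective*, PNAS 121 (2024).
10. A. Montanari and V. Vu, *Computational bottlenecks for denoising diffusions*, arXiv:2503.08028.
11. J. Kim et al., *Train for the worst, plan for the best: understanding token ordering in masked diffusions*, arXiv:2502.06768.
12. M. Finzi et al., *From entropy to epiplexity*, arXiv:2601.03220.
13. G. Arnon et al., *Limitations on autoregressive token generation via sequential sampling*, arXiv:2610.14615.
14. M. Kamb and S. Ganguli, *An analytic theory of creativity in convolutional diffusion models*, ICML (2025); H. Hunt, M. Kamb and S. Ganguli, arXiv:2607.08041.
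15. D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, arXiv:1004.3332; R. Bustin, M. Payaró, D. Palomar and S. Shamai, arXiv:1203.5638.
16. T. Cover, *Broadcast channels*, IEEE Trans. Inf. Theory 18 (1972); A. Wyner, *The wire-tap channel*, Bell Syst. Tech. J. 54 (1975); Y. Liang, L. Lai, H. V. Poor and S. Shamai, *A broadcast approach for fading wiretap channels*, IEEE Trans. Inf. Theory 60 (2014).
17. M. Hayashi, *General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel*, IEEE Trans. Inf. Theory 52 (2006).
18. A. Siegel, *On universal classes of extremely random constant-time hash functions*, SIAM J. Comput. 33 (2004).
19. J. Håstad, R. Impagliazzo, L. Levin and M. Luby, *A pseudorandom generator from any one-way function*, SIAM J. Comput. 28 (1999).
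20. D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory 51 (2005); D. Palomar and S. Verdú, *Gradient of mutual information in linear vector Gaussian channels*, IEEE Trans. Inf. Theory 52 (2006).
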